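\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\br}{\bar\rho}

\begin{document}

\title{A two-parameter limit law for the forward optimized certainty equivalent in strongly mean-reverting markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the large-maturity behavior of the forward optimized certainty equivalent (forward OCE) beyond exponential criteria. The market is incomplete, has one stochastic factor $V$, and its market price of risk lies between two positive constants. The forward criteria are smooth, Markovian and defined for all real wealth levels. Their risk tolerance is Lipschitz in wealth and their log-marginal is Lipschitz in the factor. The rate of mean reversion exceeds a threshold that depends on the first of these Lipschitz constants.

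We attach to every such criterion a minimal risk tolerance $\tau$ and an entropy budget $\delta$. For bounded Lipschitz $g$, the forward OCE of $g(V_T)$ converges to an entropic value with risk tolerance $\tau$. The forward OCE of the income stream $\int_0^Tg(V_t)dt$, per unit of time, converges to a robust value in which excess entropy is charged at the rate $\tau$ and is capped at $\delta$. A good-deal bound thus emerges from smooth preferences. Under strong enough mean reversion, we construct criteria with any prescribed $\tau\ge0$ and $\delta\in(0,\infty)$. We also prove that a criterion whose risk tolerance is bounded above and away from zero must be exponential.
\end{abstract}

\section{Introduction}

This paper studies how an investor with a forward performance criterion values unhedgeable cash flows at long horizons. In a strongly mean-reverting factor model, it shows that the long-run values of factor claims and of income streams depend on the criterion through two numbers only.

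Forward criteria (see \cite{HH,MZ}) have no terminal date, so a single preference can value claims of all maturities. This idea underlies the maturity-independent risk measures of \cite{ZZ}. It also underlies the \textit{forward OCE} of Liang, Sun and Zariphopoulou \cite{LSZ}, which extends the static notion of Ben-Tal and Teboulle \cite{BT}. A basic question about such a rule is what it does when the maturity is large. For exponential criteria, Chong et al.\ \cite{CHLZ} used the ergodic backward stochastic differential equations (BSDEs) of \cite{LZ} to show that the value of a claim on the factor converges to a constant. How to take the ergodic approach beyond the exponential case is raised as an open problem in \cite{LSZ}.

The forward-backward systems of \cite{LSZ} describe the valuation at a fixed maturity, and they take the criterion as an input. In a factor model, this input solves a fully nonlinear and ill-posed Hamilton--Jacobi--Bellman (HJB) equation. The equation has been linearized for time-monotone criteria \cite{MZ}, for complete markets \cite{NT} and for certain homothetic criteria \cite{ASS,NT}. Asymptotic expansions are given in \cite{SSZ}. No formula is available in general, and the one non-exponential example in \cite[Section 4.3]{LSZ} has zero market price of risk. The long-run behavior of a criterion must therefore be extracted from the equation itself.

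\subsection{Main contributions}

We work with smooth Markovian criteria on the real line whose risk tolerance is $b$-Lipschitz in wealth and whose log-marginal is Lipschitz in the factor (Definition \ref{class}). The market price of risk is bounded and bounded away from zero. The rate of mean reversion is fixed, and is larger than a threshold that depends on $b$ and on the market.

\medskip
\noindent\textit{The limit law}\smallskip

The main result is Theorem \ref{main}. Each criterion has two invariants, $\tau\in[0,\infty)$ and $\delta\in[0,\infty]$. For bounded Lipschitz $g$, its normalized forward OCE $F_T$ satisfies
\[
\lim_{T\to\infty}\frac1TF_T\Big(\int_0^Tg(V_t)dt\Big)=\inf\Big\{\int g\,d\mu+\tau I(\mu):\ I(\mu)\le\delta\Big\}.
\]
Here $\mu$ is the stationary law of the factor under a pricing measure, and $I(\mu)$ is the entropy rate of that measure in excess of the minimal one. For a single payment $g(V_T)$, the limit is entropic and depends on $\tau$ alone.

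The formula combines the multiplier and the constraint preferences of Hansen and Sargent \cite{HS}. The constraint is a long-run good-deal bound in the spirit of Cochrane and Sa\'a-Requejo \cite{CS}. Here it is a consequence of the forward criterion, and its level is a growth rate of marginal utility. The limit can be computed from the entropic rates by a scalar maximization, so in the long run the ergodic approach does extend beyond exponential criteria.

\medskip
\noindent\textit{Structure and existence of forward criteria}\smallskip

The limit law rests on Theorem \ref{structure}, which shows that every criterion in our class has a front with a definite asymptotic speed, possibly infinite. Between the optimal path and the front, risk tolerance converges to $\tau$. Beyond the front, it is exponentially large. Theorem \ref{exist} constructs criteria with prescribed $\tau\ge0$ and $0<\delta<\infty$ when the market price of risk is stochastic.

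It is essential to allow unbounded risk tolerance. Theorem \ref{liouville} shows that the two-sided bound on risk tolerance imposed in \cite{LSZ} leaves only exponential criteria in our class, unless the market price of risk vanishes identically. For this result, the threshold on mean reversion does not depend on the criterion.

Apart from \cite{CHLZ}, the closest results we know are the turnpike theorems for time-monotone criteria in \cite{GZ}, which use Widder's formula, and the large-position limits for classical utilities in \cite{Rob}. Our substitute for Widder's formula is a family of sub- and supersolutions built from the risk tolerance by Bernstein's method. The underlying dynamics of risk tolerance are closely related to the sensitivity analysis of Kramkov and S\^irbu \cite{KS} and to the gradient equation of Fromm and Imkeller \cite{FI}.

\medskip
Section \ref{background} sets up the model. Section \ref{sec:structure} describes the long-run structure of forward criteria, Section \ref{sec:oce} contains the limit law, and Section \ref{sec:examples} gives examples. Section \ref{sec:conclusions} concludes. The proofs are in the appendices.

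\section{Background results}\label{background}

\subsection{The incomplete market}

Let $W=(W^1,W^2)$ be a Brownian motion under $\PP$, with its augmented filtration. The interest rate is zero and there is one stock, with market price of risk $\theta(V_t)$. The factor and the wealth generated by a strategy $\pi$ satisfy
\[
dV_t=l(V_t)dt+\rho\,dW^1_t+\br\,dW^2_t,\qquad dX_t=\pi_t\big(\theta(V_t)dt+dW^1_t\big),
\]
where $|\rho|<1$ and $\br=\sqrt{1-\rho^2}$. We write $C_b^\infty$ for the smooth functions that are bounded together with each of their derivatives.

\begin{condition}\label{A}
(i) $\theta,l'\in C_b^\infty$, and $l'\le-\lambda$ for a constant $\lambda\ge1$.

(ii) $\theta\ge\underline\theta$ for a constant $\underline\theta>0$.
\end{condition}

For $b\ge1$, we denote by $\lambda_0(b)$ a sufficiently large number that depends only on $b$, $\rho$, $\underline\theta$, $\|\theta\|_\infty$ and $\|\theta'\|_\infty$.

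State price densities have the form $D=e^{-Y}$, where $dD=-D(\theta\,dW^1+q\,dW^2)$. Under the associated pricing measure $\Q^q$, whose Brownian motion we again call $W$,
\[
dV=(l-\rho\theta-\br q)dt+\rho\,dW^1+\br\,dW^2,\qquad dY=-\tfrac12(\theta^2+q^2)dt+\theta\,dW^1+q\,dW^2.
\]
We denote by $\LL^q$ the generator of $(V,Y)$ and by $\E^q$ the expectation under $\Q^q$.

\subsection{Markovian forward criteria and their convex dual}

A forward criterion of the form $u(t,V_t,x)$ is governed by the forward HJB equation
\begin{equation}\label{HJB}
u_t-\frac{(\theta u_x+\rho u_{xv})^2}{2u_{xx}}+\frac12u_{vv}+lu_v=0,\qquad t\ge0,\quad v,x\in\R.
\end{equation}

\begin{definition}\label{class}
The class $\mathcal U_b$ consists of the smooth solutions of \eqref{HJB} with $u_x>0>u_{xx}$ such that
\[
\sup\Big|\frac{u_{xv}}{u_x}\Big|<\infty,\qquad\Big|\partial_x\frac{u_x}{u_{xx}}\Big|\le b,
\]
and, for each $T$, $|u(t,v,0)|\le C_Te^{C_T|v|}$ for $t\le T$.
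\end{definition}

The second bound implies that $u_x(t,v,\cdot)$ maps $\R$ onto $(0,\infty)$. Let $\tilde u(t,v,z)=\sup_x(u(t,v,x)-xz)$, and define the following functions of $(t,v,y)$:
\[
G=e^y\tilde u(t,v,e^{-y}),\qquad h=G_y-G,\qquad r=h_y,\qquad p=h_v/h_y,\qquad\Gamma=r_y/r.
\]
Then $h$ is the wealth at which marginal utility equals $e^{-y}$. At this wealth, $r=-u_x/u_{xx}$ is the \textit{risk tolerance}, $\Gamma$ is its derivative in wealth, and $p=u_{xv}/u_x$. In particular, $p$ is bounded and $|\Gamma|\le b$. The Legendre transform turns \eqref{HJB} into
\begin{equation}\label{dual}
G_t+\LL^qG=\tfrac12r\,(q-q^*)^2\quad\text{for all }q\in\R,\qquad q^*:=-\br p.
\end{equation}
We write $Y^*$, $D^*$ and $\Q^*$ for the objects generated by the feedback $q^*$. The optimal wealth without endowment is $X^*_t=h(t,V_t,Y^*_t)$.

\subsection{The ergodic equation}

For $\gamma\in\R$, consider the equation for a function $p_\gamma(v)$ and a constant $c(\gamma)$,
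\begin{equation}\label{erg}
\tfrac12p_\gamma'+(l-\rho\theta)p_\gamma+\tfrac12\br^2p_\gamma^2-\tfrac12\theta^2+\tfrac12\gamma m_\gamma^2=c(\gamma),\qquad m_\gamma:=\theta+\rho p_\gamma.
\end{equation}
For $\gamma=0$, it is the Markovian form of the ergodic BSDE for exponential criteria in \cite{LZ}.

\begin{lemma}\label{ergodic}
Let Assumption \ref{A} hold and $\lambda\ge\lambda_0(b)$. For $|\gamma|\le b$, equation \eqref{erg} has a solution, smooth in $\gamma$, with $p_\gamma,lp_\gamma\in C_b^\infty$ and
\[
|p_\gamma|+|\partial_\gamma p_\gamma|\le C\lambda^{-1/2},\qquad|p_\gamma'|\le C.
\]
Up to this point Assumption \ref{A}(ii) is not needed, and $C$ and the threshold depend only on $b$ and $\|\theta\|_\infty$. Moreover, $c'\ge\underline\theta^2/4$, and $\Lambda(\gamma):=\gamma c(\gamma)$ satisfies $\Lambda''>0$.
\end{lemma}

Set $\phi_\gamma(v)=\int_0^vp_\gamma$, $q_\gamma=-\br p_\gamma$ and $\xi_\gamma=y+\phi_\gamma(v)-c(\gamma)t$. By \eqref{erg}, under $\Q^q$,
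\begin{equation}\label{xi}
d\xi_\gamma=m_\gamma\,dW^1+(q-q_\gamma)dW^2-\tfrac12\big(\gamma m_\gamma^2+(q-q_\gamma)^2\big)dt.
\end{equation}
We abbreviate $c_0=c(0)$ and write $\xi$ for $\xi_\gamma$ with $\gamma=0$. We often locate points by $(t,v,\xi)$ in place of $(t,v,y)$.

Under the feedback $q_0$, the factor has drift $l_0=l-\rho\theta+\br^2p_0$, and $l_0'\le-\lambda/2$ for large $\lambda$. Let $\mu_0$ be its invariant law. For a probability measure $\mu=f^2\mu_0$ with $f\in H^1(\mu_0)$, put
\[
I(\mu)=\frac1{2\br^2}\int|f'|^2d\mu_0.
\]
This is a multiple of the Donsker--Varadhan functional \cite{DV}. If $\ln f$ is smooth with bounded derivative, the feedback $q=q_0-f'/(\br f)$ has invariant law $\mu$, and
\begin{equation}\label{sharpe}
I(\mu)=\tfrac12\int(q-q_0)^2d\mu=c_0+\tfrac12\int(\theta^2+q^2)d\mu.
\end{equation}
Thus $-c_0$ is the minimal entropy rate, and $I(\mu)$ is the excess over it.

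\section{Long-run structure of forward performance criteria}\label{sec:structure}

\subsection{Bounded risk tolerance}

\begin{theorem}\label{liouville}
Let Assumption \ref{A}(i) hold with $\theta\not\equiv0$, and let $\lambda$ exceed a threshold that depends only on $\|\theta\|_\infty$ and $\|\theta'\|_\infty$. Suppose that $u\in\mathcal U_b$ for some $b$, and that $0<\inf r\le\sup r<\infty$. Then, for some constants $C,\tau>0$,
\[
u_x(t,v,x)=C\exp\big(-x/\tau+\phi_0(v)-c_0t\big).
\]
\end{theorem}

\begin{remark}
The proof does not use the growth condition on $u(t,v,0)$. The bounds on $r$, $p$ and $\Gamma$ follow from the assumptions on $u$ in \cite[Section 4.3]{LSZ}. Those assumptions also require $\partial_x(u_{xxx}/u_{xx})<0$, which fails for exponential criteria. In the markets of Theorem \ref{liouville}, no smooth solution of \eqref{HJB} satisfies all of them.
\end{remark}

\subsection{The two invariants of a general criterion}

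\begin{theorem}\label{structure}
Let Assumption \ref{A} hold, $\lambda\ge\lambda_0(b)$ and $u\in\mathcal U_b$. Define
\begin{equation}\label{invariants}
\tau:=\inf_{t,v,y}r(t,v,y),\qquad\delta:=c_0+\lim_{t\to\infty}\frac1t\ln u_x(t,0,-t^2).
\end{equation}
The limit exists, $\delta\in[0,\infty]$, and the following assertions hold.
\begin{enumerate}
\item[(i)] Let $A>0$. As $t\to\infty$, $r\to\tau$ uniformly on $\{|v|\le A,\ |\xi|\le A\sqrt t\}$. If $0<d<\delta$, the convergence is also uniform on $\{|v|\le A,\ -d\le\xi/t\le0\}$.
\item[(ii)] If $d>\delta$, there is $\varepsilon>0$ such that, for large $T$, we have $r\ge e^{\varepsilon T}$ on $\{t\le T,\ |v|\le T^{2/3},\ |\xi+dT|\le2\}$.
\item[(iii)] From every initial state, $r(t,V_t,Y_t^*)\to\tau$ almost surely under $\Q^*$.
\end{enumerate}
\end{theorem}

For an exponential criterion, $\tau$ is its constant risk tolerance and $\delta=\infty$.

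\section{Large-maturity behavior of the forward OCE}\label{sec:oce}

\subsection{The forward OCE and its dual bounds}

Fix $V_0$ and a deflator $\eta=e^{-Y_0}>0$. Following \cite[Section 5.2]{LSZ}, we define the normalized forward OCE of $P\in L^\infty(\mathcal F_T)$, per unit of deflator, by
\[
F_T(P)=\frac1\eta\Big(\sup_{x,\pi}\Big\{\E\,u\Big(T,V_T,x+\int_0^T\pi(\theta\,dt+dW^1)+P\Big)-x\eta\Big\}-\tilde u(0,V_0,\eta)\Big).
\]
The supremum is over $x\in\R$ and over strategies for which $\int\pi\,dW^1$ is a BMO martingale. Since risk tolerance may be unbounded, we prove the duality that we need.

\begin{proposition}\label{duality}
Let Assumption \ref{A}(i) hold, $u\in\mathcal U_b$ and $P\in L^\infty(\mathcal F_T)$.
\begin{enumerate}
\item[(i)] For each bounded progressive $q$,
\[
F_T(P)\le\E^q\Big[P+\frac12\int_0^Tr(t,V_t,Y_t)\big(q_t-q^*(t,V_t,Y_t)\big)^2dt\Big].
\]
\item[(ii)] There are a local martingale measure $\Q\ll\PP$, with density process $e^{Y_0-Y}$, and a number $\alpha\in[0,2\|P\|_\infty]$ such that $F_T(P)\ge\E^\Q P+\alpha$. For every stopping time $\sigma\le T$,
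\begin{equation}\label{breg}
\alpha\ge\E^\Q B_\sigma,\qquad B_t:=\int_{Y_t}^{Y^*_t}(1-e^{Y_t-y})\,r(t,V_t,y)\,dy\ge0.
\end{equation}
\end{enumerate}
\end{proposition}

In particular, $F_T(0)=0$ for all $T$ and $\eta$, which is the dual form of self-generation.

\subsection{The limit law}

For bounded $g$ and $\kappa>0$, define the entropic value and the entropic rate
\[
\mathcal C_\kappa(g)=-\frac\kappa{\br^2}\ln\int e^{-\br^2g/\kappa}d\mu_0,\qquad\mathcal E_\kappa(g)=\inf_\mu\Big\{\int g\,d\mu+\kappa I(\mu)\Big\},
\]
and let $\mathcal C_0(g)=\inf g$.

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, $\lambda\ge\lambda_0(b)$ and $u\in\mathcal U_b$, with invariants $(\tau,\delta)$. For every bounded Lipschitz function $g$, every $V_0$ and every $\eta>0$,
\begin{align}
\lim_{T\to\infty}F_T\big(g(V_T)\big)&=\mathcal C_\tau(g),\label{claim}\\
\lim_{T\to\infty}\frac1TF_T\Big(\int_0^Tg(V_t)dt\Big)&=\mathcal R_{\tau,\delta}(g):=\inf\Big\{\int g\,d\mu+\tau I(\mu):\ I(\mu)\le\delta\Big\}.\label{stream}
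\end{align}
If $\delta<\infty$, then
\begin{equation}\label{lagrange}
\mathcal R_{\tau,\delta}(g)=\sup_{\kappa>\tau}\big\{\mathcal E_\kappa(g)-(\kappa-\tau)\delta\big\}.
\end{equation}
\end{theorem}

\begin{remark}
By \eqref{sharpe} and \eqref{invariants}, the constraint in \eqref{stream} reads
\[
\int(\theta^2+q^2)d\mu\le2\lim_{t\to\infty}\frac1t\ln u_x(t,0,-t^2).
\]
It bounds the mean squared Sharpe ratio allowed by the pricing measure. The rate $\mathcal R_{\tau,\delta}$ is entropic when $\tau>0$ and $\delta=\infty$, positively homogeneous when $\tau=0$, and linear when $\delta=0$. If $\tau=\delta=0$, a single distant payment is valued at its worst outcome, while a long stream of payments is valued at its $\mu_0$-mean.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Constant market price of risk}

If $\theta$ is constant, then $p_\gamma=0$ and $\xi=y+\theta^2t/2$. Claims on the factor remain unhedgeable. The time-monotone criteria of \cite{MZ} have
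\[
r=\int e^{\gamma\xi-\gamma^2\theta^2t/2}\,\nu(d\gamma)
\]
for a finite measure $\nu$. They belong to $\mathcal U_b$ when $\nu$ is supported in $[-b,b]$ and $h$ has range $\R$. Comparing this formula with Theorem \ref{structure} gives
\[
\tau=\nu(\{0\}),\qquad\delta=\tfrac12\theta^2\inf\{|\gamma|:\gamma\in\operatorname{supp}\nu,\ \gamma<0\}.
\]
For example, Lebesgue measure on $[-1,1]$ yields $\tau=\delta=0$.

\subsection{Stochastic market price of risk}

Superposition is no longer available in this case, but the invariants can still be prescribed.

\begin{theorem}\label{exist}
Let Assumption \ref{A} hold and $\bar\delta\in(0,\infty)$. There is $b$, depending only on $\bar\delta$, $\rho$, $\underline\theta$ and $\|\theta\|_\infty$, with the following property. If $\lambda\ge\lambda_0(b)$, then every $(\tau,\delta)\in[0,\infty)\times(0,\bar\delta]$ is the pair of invariants of some $u\in\mathcal U_b$.
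\end{theorem}

\section{Conclusions}\label{sec:conclusions}

For the criteria considered here, the long-run forward OCE of factor claims and income streams is determined by a minimal risk tolerance and an entropy budget. Exponential criteria have an infinite budget, and they are the only ones with risk tolerance bounded above and away from zero.

We have treated one factor, and the limit law requires mean reversion above a threshold. The threshold is used, in particular, for the convexity of $\Lambda$, which yields the speed of the front. We do not know whether the limit in \eqref{invariants} exists without this convexity.

\appendix

\section{Auxiliary results}

\subsection{Proof of Lemma \ref{ergodic}}

Let $n=\exp(2\int_0^\cdot l)$. For a bounded continuous function $k$, let $\bar k$ be its average with weight $n$. The unique bounded solution of $\frac12f'+lf=k-\bar k$ is
\[
f(v)=\frac2{n(v)}\int_{-\infty}^v(k-\bar k)n=-\frac2{n(v)}\int_v^\infty(k-\bar k)n.
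\]
When $s$ points away from the zero of $l$, we have $n(v+s)/n(v)\le e^{-2|l(v)s|-\lambda s^2}$. Hence $\sqrt\lambda|f|+|lf|+|f'|\le C\|k\|_\infty$, with an absolute constant.

For large $\lambda$, equation \eqref{erg} is therefore a fixed point problem for a contraction of the unit ball of $C_b(\R)$. The contraction is polynomial in $(p_\gamma,\gamma)$. Its fixed point is smooth in $\gamma$ and is $O(\lambda^{-1/2})$, as are its first two $\gamma$-derivatives. Differentiating \eqref{erg} in $v$ and repeating the estimate gives $p_\gamma,lp_\gamma\in C_b^\infty$. Finally, averaging \eqref{erg} gives $c(\gamma)=\frac12(\gamma-1)\overline{\theta^2}+O(\lambda^{-1/2})$ in $C^2[-b,b]$. This proves the last assertion.\qed

\subsection{Differential identities}

Put $m=\theta+\rho p$, $\Psi=\ln r$ and
\[
\D=\partial_t+\LL^{q^*},\qquad\nabla_1=\theta\partial_y+\rho\partial_v,\qquad\nabla_2=q^*\partial_y+\br\partial_v,\qquad Z_i=\nabla_i\Psi.
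\]
With $\nabla=(\nabla_1,\nabla_2)$, It\^o's formula under $\Q^*$ reads $d\varphi=\D\varphi\,dt+\nabla\varphi\cdot dW$. Differentiating the coefficients of $\D$ gives
\begin{align*}
\partial_y\D\varphi&=\D\varphi_y+q^*_y\nabla_2(\varphi_y-\varphi),\\
\partial_v\D\varphi&=\D\varphi_v+l'\varphi_v+(\theta'\nabla_1+q^*_v\nabla_2)(\varphi_y-\varphi).
\end{align*}
Since $\D G=0$ and $\nabla h=(mr,0)$, we obtain
\begin{equation}\label{id1}
\D h=0,\qquad\D G_v=-l'G_v-\theta'mr,\qquad Z_1=m\Gamma+\rho p_y,\qquad Z_2=\br p_y.
\end{equation}
The first rule, applied to $h$, gives $\D r=Z_2^2r$. Applying the second rule to $h$, with $h_v=pr$, and the first rule to $\Psi$, we find
\begin{align}
\D\Psi&=\tfrac12(Z_2^2-Z_1^2),\label{idPsi}\\
\D p&=-l'p+\theta'(m-Z_1)-Z_1\nabla_1p,\label{idp}\\
(\D+Z_1\nabla_1-2Z_2\nabla_2)\Gamma&=-(1+\Gamma)Z_2^2.\label{idG}
\end{align}

For fixed $\gamma$, define
\[
\psi=\Psi-\gamma\xi_\gamma,\qquad w=p-p_\gamma,\qquad a=Z_1-\gamma m_\gamma,\qquad\D_\gamma=\D+\gamma m_\gamma\nabla_1.
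\]
Combining \eqref{idPsi} with \eqref{xi}, and \eqref{idp} with the $v$-derivative of \eqref{erg}, yields
\begin{align}
\D_\gamma\psi&=\tfrac12(Z_2^2-a^2+\gamma\br^2w^2),\qquad\nabla\psi=(a,\,Z_2+\gamma\br w),\label{idpsi}\\
\D_\gamma w&=(-l'+\rho\theta'-\br^2p_\gamma')w-a(\theta'+\rho p_\gamma'+\nabla_1w).\label{idw}
\end{align}

We record two elementary bounds. First, $\Psi_v=p\Gamma+p_y$. Averaging over a $y$-interval of length $\varepsilon\le1$ gives
\begin{equation}\label{cont}
|\Psi(t,v,y)-\Psi(t,v',y')|\le b|y-y'|+2b\varepsilon+C|v-v'|/\varepsilon.
\end{equation}
Consequently $r$, $|h|$ and $|G|$ are bounded by $Ce^{C(|v|+|y|)}$, locally uniformly in time. Second, suppose that the drift of $V$ differs from $l(V)$ by a bounded process. Comparison with the diffusion with drift $l$, started at zero, gives
\begin{equation}\label{mom}
\E\big[e^{k|V_{t+s}|}\,\big|\,\mathcal F_t\big]\le C_k\exp(ke^{-\lambda s}|V_t|),\qquad k>0.
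\end{equation}
Under bounded controls and bounded changes of drift, the suprema of $|V|$ and $|Y|$ over bounded time intervals have all exponential moments. Local sub- and supermartingales of exponential growth are then true ones. We use this without further comment.

\subsection{Sub- and supersolutions}

Let $\A_\gamma$ be the operator with the second-order part of $\D$ and the first-order part of $\partial_t+\LL^{q_\gamma}+\gamma m_\gamma\nabla_1$.

\begin{lemma}\label{bern}
Under the assumptions of Theorem \ref{structure}, $m\ge\underline\theta/2$. Moreover, there is $K_0\ge1$ such that, for $K\in\{K_0,2K_0\}$ and $|\gamma|\le b$, we have $K|w|\le1$, and $\psi^\pm:=\psi\pm Kw^2$ have the following properties.
\begin{enumerate}
\item[(i)] If $\A=\A_\gamma$ or $\A=\D_\gamma$, then
\[
\A\psi^-+\tfrac14|\nabla\psi^-|^2\le-w^2,\qquad\A\psi^++|\nabla\psi^+|^2\ge0.
\]
Along the $\A$-diffusion, $e^{\psi^-/2}$ is a supermartingale and $e^{2\psi^+}$ is a submartingale.
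\item[(ii)] If $\A=\D+m\Gamma\nabla_1$ or $\A=\D+Z_1\nabla_1-2Z_2\nabla_2$, then
\[
\A\psi^+\ge\tfrac14|\nabla\psi^+|^2+\tfrac18a^2,\qquad\A w^2\ge Z_2^2/C-C/\lambda,\qquad w^2\le C/\lambda.
\]
In particular, $\A e^{-\psi^+/2}\le0$.
\end{enumerate}
The constants $K_0$ and $C$ depend only on the quantities that determine $\lambda_0(b)$.
\end{lemma}

\begin{proof}
We first bound $p$. Choose the sign for which $\sup(\pm p)=\|p\|_\infty$, and maximize $\pm p-\varepsilon(t+\ln(1+v^2+y^2))$. At a maximum point, $p_v$ and $p_y$ are $O(\varepsilon)$, and $\pm\D p\le O(\varepsilon)$. Letting $\varepsilon\to0$ in \eqref{idp} gives
\[
\lambda\|p\|_\infty\le(1+b)\|\theta'\|_\infty(\|\theta\|_\infty+\|p\|_\infty).
\]
For large $\lambda$, it follows that $m\ge\underline\theta/2$ and $w^2\le C/\lambda$. Since $\br\nabla_1-\rho\nabla_2=\br m\,\partial_y$, the operator $\D$ is uniformly parabolic. Also, $|Z_2|=\br|w_y|\le C|\nabla w|$.

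By \eqref{idw} and Young's inequality,
\begin{equation}\label{w2}
\D_\gamma w^2=2w\,\D_\gamma w+|\nabla w|^2\ge\lambda w^2+\tfrac12|\nabla w|^2-Ca^2/\lambda.
\end{equation}
Let $N=|w|+|\nabla w|$. As long as $K|w|\le1$, \eqref{idpsi} and \eqref{w2} give
\[
\pm\big(\D_\gamma\psi^\pm+\tfrac12a^2\big)\ge(K/4-C)N^2-CKa^2/\lambda,\qquad\nabla\psi^\pm=(a,0)+O(N),
\]
with constants independent of $K$ and $\lambda$. Write $\A=\D_\gamma+k\cdot\nabla$. In (i) we have $k=O(|w|)$, and in (ii) we have $k=(a,0)+O(N)$. Therefore each of the quantities
\[
-\A\psi^--\tfrac14|\nabla\psi^-|^2\ \text{ and }\ \A\psi^++|\nabla\psi^+|^2\ \text{ in (i)},\qquad\A\psi^+-\tfrac14|\nabla\psi^+|^2\ \text{ in (ii)}
\]
is at least $\frac14a^2-C|a|N+(K/4-C)N^2-CKa^2/\lambda$. Choosing first $K_0$ and then $\lambda_0(b)$ large makes this at least $\frac18a^2+N^2$.

For the second inequality in (ii), add $2w\,k\cdot\nabla w$ to \eqref{w2}, and use $|a|\le C(1+|\nabla w|)$ and $w^2\le C/\lambda$.
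\end{proof}

\subsection{Two martingale estimates}

\begin{lemma}\label{mart}
(i) Let $M$ be a continuous martingale with $M_0=0$ whose variance rate lies between two positive constants. There are $n$ and, for each $A$, a number $\varepsilon_A>0$ such that, for all $R,L>0$,
\[
\PP(|M_L|\le R)\ge\Big(\frac{R^2}{R^2+L}\Big)^n,\qquad\PP(|M_L-x|\le\sqrt L)\ge\varepsilon_A\quad\text{if }|x|\le A\sqrt L.
\]
(ii) Let $V$ be as in \eqref{mom}. Let $\Delta$ be an It\^o process with $\Delta_0\ge0$, bounded coefficients, nonpositive drift and variance rate bounded away from zero. If $\sigma$ is a bounded stopping time not exceeding the first zero of $\Delta$, then
\[
\E[\cosh(kV_\sigma);\,\Delta_\sigma=0]\le\E\cosh(kV_0)+C_k.
\]
\end{lemma}

\begin{proof}
(i) Let $\ell=R^2+L-t$ and $z=M_t^2/\ell$, and let $\varsigma$ be the variance rate. On $\{z<1\}$, the drift of $\ell^{-n}((1-z)^+)^3$ equals
\[
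\ell^{-n-1}(1-z)\big[n(1-z)^2-3(z+\varsigma)(1-z)+12\varsigma z\big].
\]
This is nonnegative for large $n$, and the first bound follows. For the second, use Girsanov's theorem to give $M$ the drift $x/L$. The second moment of the density is bounded in terms of $A$, so the first bound and the Cauchy--Schwarz inequality apply.

(ii) By dissipativity, the drift of $\cosh(kV)e^{-\Delta}$ is at most $C_ke^{-\Delta}$. The process $e^{-\Delta}\le1$ has drift at least $e^{-\Delta}/C$. Hence $\E\int_0^\sigma e^{-\Delta}dt\le C$, and the bound follows.
\end{proof}

\section{Proofs}

From now on, constants may depend on the market and on $u$, unless we say otherwise.

\subsection{Proof of Theorem \ref{liouville}}

Take $\gamma=0$ and work under $\Q^*$, from an arbitrary initial point. By \eqref{idPsi} and \eqref{idw},
\[
\D r=Z_2^2r,\qquad\D r^{-1}=Z_1^2r^{-1},\qquad\D w^2\ge\lambda w^2-CZ_1^2.
\]
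The last inequality needs $\lambda$ to be large only in terms of $\|\theta'\|_\infty$ and $\|p_0'\|_\infty$. Thus $r$ and $1/r$ are bounded submartingales, $r$ has a limit $r_\infty$ along the path, and $\E\int^\infty(|Z|^2+w^2)dt<\infty$. We show that $r_\infty$ is a constant that does not depend on the initial point.

Write $W^V=\rho W^1+\br W^2$ and $W^1=\rho W^V+\br W^\perp$. Consider the reference dynamics
\[
d\hat V=l_0(\hat V)dt+dW^V,\qquad d\hat\xi=m_0(\hat V)dW^1.
\]
Here $m_0\not\equiv0$. Otherwise, \eqref{erg} would read $(p_0n)'=2c_0n$ with $n=\exp\int(2l+p_0)$. Integration over $\R$ would give $c_0=0$, then $p_0=0$, and then $\theta\equiv0$.

Take two reference paths with arbitrary initial times and states, driven by the same noise. Their factors merge exponentially fast. Given $W^V$, the two variables $\hat\xi_T$ are Gaussian. Their variances tend to infinity, while the differences of their means and of their variances stay bounded. The total variation distance between the conditional laws therefore tends to zero. Let $\varrho_T$ be the expectation of $r$ at time $T$ along the reference path from the origin. By \eqref{cont}, the same expectation from any other initial point is $\varrho_T+o(1)$.

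The true path satisfies
\[
dV=(l_0(V)+\br^2w)dt+dW^V,\qquad d\xi=m_0(V)dW^1-\br w\,dW^2-\tfrac12\br^2w^2dt.
\]
Start a reference path from its position at time $s$. Dissipativity gives
\[
\sup_{t\ge s}|V_t-\hat V_t|^2+\int_s^\infty|V-\hat V|^2dt\le C\int_s^\infty w^2dt.
\]
Hence $\sup_{T\ge s}\E(|V_T-\hat V_T|+|\xi_T-\hat\xi_T|)\to0$ as $s\to\infty$. Using \eqref{cont} again,
\[
\lim_{s\to\infty}\limsup_{T\to\infty}\E\big|\E[r_\infty|\mathcal F_s]-\varrho_T\big|=0.
\]
So $r_\infty=\lim\varrho_T=:\tau$. The two submartingales give $r\le\tau$ and $r\ge\tau$ everywhere. Then $Z=0$ and $\D w^2\ge\lambda w^2$, which forces the bounded function $w$ to vanish. Thus $h-\tau\xi$ depends on time only, and it is constant because $\D h=\D\xi=0$.\qed

\subsection{Proof of Theorem \ref{structure}}

\underline{Step 1: a Hopf--Lax formula.} Write $\Psi(t,y)=\Psi(t,0,y)$ and $\Phi(L,y)=\max_{|\gamma|\le b}(\gamma y-\Lambda(\gamma)L)$. We claim that, for large $L$ and all $t$ and $y$,
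\begin{equation}\label{HL}
\Big|\Psi(t,y)-\sup_{y'}\big\{\Psi(t+L,y')-\Phi(L,y'-y)\big\}\Big|\le C\ln L.
\end{equation}

Multiply the drift in \eqref{xi} by $\gamma$, differentiate in $\gamma$, and set $q=q_\gamma$. This shows that
\[
\zeta:=\partial_\gamma(\gamma\xi_\gamma)=y+\partial_\gamma(\gamma\phi_\gamma)(v)-\Lambda'(\gamma)t
\]
is annihilated by $\partial_t+\LL^{q_\gamma}+\gamma m_\gamma\nabla_1$. Since $\zeta_{yy}=\zeta_{vy}=0$, also $\A_\gamma\zeta=0$. Moreover, $\nabla_1\zeta=\theta+O(\lambda^{-1/2})$ is bounded away from zero.

Run the $\A_\gamma$-diffusion from $(t,0,y)$. By Lemma \ref{mart}(i) and \eqref{mom}, with probability at least $L^{-C}$ we have $|\zeta_{t+L}-\zeta_t|\le1$ and $|V_{t+L}|\le C\ln L$. The positive supermartingale $e^{\psi^-/2}$ and \eqref{cont} then give
\[
\psi(t+L,0,y+\Lambda'(\gamma)L)\le\psi(t,0,y)+C\ln L.
\]
Equivalently, $\Psi(t+L,y')\le\Psi(t,y)+\Phi(L,y'-y)+C\ln L$ whenever $(y'-y)/L\in[\Lambda'(-b),\Lambda'(b)]$. Outside this range, $\Phi$ has slope $\pm b$. As $|\Gamma|\le b$, the inequality holds for all $y'$.

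Conversely, run the diffusion of $\D+m\Gamma\nabla_1$ from $(t,0,y)$. This diffusion does not depend on $\gamma$. By Lemma \ref{bern}(ii), for each $\gamma$ we have $\psi_{t+L}\ge\psi_t-4\ln L-1$ with probability at least $1-L^{-2}$. With positive probability, this holds for all $\gamma$ in a grid of mesh $1/L$, and in addition $|V_{t+L}|\le C\ln L$ and $|Y_{t+L}-y|\le CL$. Maximizing over the grid gives
\[
\Psi(t+L,Y_{t+L})\ge\Psi(t,y)+\Phi(L,Y_{t+L}-y)-C\ln L.
\]
This proves \eqref{HL}.

\medskip
\noindent\underline{Step 2: the front.} The gradient of $\Phi$ is $(-\Lambda(\gamma),\gamma)$, where $\gamma$ is the maximizer. Since $\Lambda''>0$, the second derivatives of $\Phi$ are $O(1/L)$. For $0\le t\le n$ and $|y|\le n$, apply \eqref{HL} with $t+L=n^2$ and linearize $\Phi$ at $(n^2,y')$. The error is $O(1)$, uniformly in $y'$. On this box, therefore,
\[
\Psi=\Psi_n+O(\ln n),
\]
where $\Psi_n$ is a supremum of affine functions with bounded slopes. We may take $\Psi_n(0,0)=0$.

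For $\omega\in[0,1]\times[-1,1]$ and large real numbers $k\le n\le k^2$, convexity gives
\[
\frac{\Psi(k\omega)}k\le\frac{\Psi(n\omega)}n+\frac{C\ln k}k.
\]
Iterating along $k,k^2,k^4,\dots$ extends this to all $n\ge k$. Hence $\Psi(n\omega)/n$ converges, locally uniformly on $[0,\infty)\times\R$, to a convex and positively homogeneous function $\Psi_\infty(\omega)$. Furthermore,
\begin{equation}\label{poly}
\Psi(\omega)\le\Psi_\infty(\omega)+C\ln(2+|\omega|).
\end{equation}
Since $\Lambda'(0)=c_0$, \eqref{HL} gives $\Psi_\infty(1,c_0)\le\Phi(1,c_0)=0$. For now, define
\[
\delta=\sup\{d\ge0:\Psi_\infty(1,c_0-d)\le0\}.
\]
We check \eqref{invariants} in Step 6. For $d>\delta$ and $s\in[0,1]$, subadditivity gives $\Psi_\infty(s,c_0s-d)\ge\Psi_\infty(1,c_0-d)>0$. Together with \eqref{cont}, this proves (ii).

\medskip
\noindent\underline{Step 3: two consequences of $r\ge\tau$.} From now on, $\gamma=0$. Suppose $\tau>0$ and take $K=2K_0$ in Lemma \ref{bern}(i). Then $\psi^-$ is bounded below and has drift at most $-w^2$. It converges, and $\int w^2dt<\infty$, so its limit is at least $\ln\tau$. Hence $\psi^-\ge\ln\tau$. For every $\tau\ge0$, we thus have
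\begin{equation}\label{floor}
r\ge\tau e^{2K_0w^2}.
\end{equation}
With $K=K_0$, let $\underline R=e^{\psi^-/2}$ and $\overline R=e^{2\psi^+}$. Then $\sqrt\tau\le\underline R\le\sqrt r$ and $r^2\le\overline R\le Cr^2$. By \eqref{floor}, on sets where $r$ is bounded,
\begin{equation}\label{equiv}
r-\tau\le C(\underline R-\sqrt\tau),\qquad\overline R-\tau^2\le C(r-\tau).
\end{equation}

Next, applying $\partial_y(\partial_y-1)$ to \eqref{dual} with $q=0$ gives
\[
r_t+\LL^0r=\tfrac12\br^2(\partial_y-1)(2pr_v-p^2r_y).
\]
This equation is in divergence form, is uniformly parabolic, and has bounded coefficients for bounded $v$. The parabolic Harnack inequality \cite{Moser,AS}, applied to the nonnegative solution $r-\tau$, yields
\begin{equation}\label{harnack}
(r-\tau)(t+1,v',y')\le C_N(r-\tau)(t,v,y)\qquad\text{if }t\ge1\text{ and }|v|,|v'|,|y-y'|\le N.
\end{equation}

\medskip
\noindent\underline{Step 4: the parabolic region.} In this step and the next, all paths are $\A_0$-diffusions. Along them, $\xi$ is a martingale with variance rate between two positive constants.

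Fix $A$ and a small $\varepsilon>0$. Choose a point where $\underline R\le\sqrt\tau+\varepsilon^2$, and start from it two independent paths, marked $+$ and $-$. For large $t$, let $\Omega_t$ be the event on which $\underline R\le\sqrt\tau+\varepsilon$ along both paths at all times, and
\[
\xi^+_t>A\sqrt t,\qquad\xi^-_t<-A\sqrt t,\qquad\xi^+_{2t}<0<\xi^-_{2t}.
\]
The maximal inequality for $\underline R-\sqrt\tau$ and Lemma \ref{mart}(i) show that $\Omega_t$ has probability at least $1/C_A$. The constant $C_A$ does not depend on $\varepsilon$, provided that $\varepsilon$ is small and $t$ is large.

Start a third independent path from a point $(t,v,y)$ with $|v|\le A$ and $|\xi|\le A\sqrt t$. On $\Omega_t$, its $\xi$-coordinate meets $\xi^+$ or $\xi^-$ at a first time $\sigma\le2t$. Conditioning on the first two paths, we get
\[
\overline R(t,v,y)\le\E\big[\overline R(\sigma+1,V_{\sigma+1},Y_{\sigma+1})\,\big|\,\Omega_t\big].
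\]
For the two paths that meet, let $\Xi$ be the sum of the values of $|V_\sigma|$, $|V_{\sigma+1}|$ and $|\xi_{\sigma+1}-\xi_\sigma|$. Apply Lemma \ref{mart}(ii) from time $t$, with $\Delta=\pm(\xi^\pm-\xi)$, and then \eqref{mom}. This bounds $\E[e^{k\Xi};\Omega_t]$ for every $k$, uniformly for large $t$ and independently of $\varepsilon$.

On $\Omega_t$, the integrand above is at most $Ce^{C\Xi}$ by \eqref{cont}. If also $\Xi\le N$, it is at most $\tau^2+C_N\varepsilon$, by \eqref{equiv} and \eqref{harnack}. Therefore
\[
r(t,v,y)^2\le\tau^2+C_N\varepsilon+C_Ae^{-N}
\]
for large $t$. Letting $\varepsilon\to0$ and then $N\to\infty$ proves the first part of (i).

\medskip
\noindent\underline{Step 5: the cone.} Let $0<d<d'<\delta$. By the convexity of $\Psi_\infty$, \eqref{poly} and \eqref{cont}, there is $n_0$ such that $\overline R\le Cs^{n_0}e^{C|v|}$ at times $s\ge1$ on $\{-d'\le\xi/s\le0\}$. Fix $n>4n_0+2$. If $A$ is large, then $|\xi_s|^n/s$ is a supermartingale as long as $\xi_s\le-A\sqrt s$.

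Start a path at time $t$, with bounded $v$, $\xi/t\ge-d$ and $\xi\le-A\sqrt t$. Stop it when it leaves $\{-d's<\xi<-A\sqrt s\}$, or at time $T$. The submartingale inequality for $\overline R$ has three terms.
\begin{itemize}
\item The path survives until $T$ with probability at most $C_tT^{1-n/2}$. By the Cauchy--Schwarz inequality, this term vanishes as $T\to\infty$.
\item It exits on the left during $[s,s+1]$ with probability at most $Ce^{-s/C}$. These exits contribute $o(1)$ as $t\to\infty$, uniformly in $T$.
\item On the right boundary, $\overline R\le Ce^{C|v|}$, and $\overline R\to\tau^2$ for bounded $v$, by Step 4. Lemma \ref{mart}(ii) with $\Delta=-A\sqrt s-\xi$ gives uniform integrability. This term is at most $\tau^2+o(1)$.
\end{itemize}
Together with Step 4, this proves the second part of (i).

\medskip
\noindent\underline{Step 6: conclusion.} Under $\Q^*$, $\D\underline R\le-\frac12w^2\underline R$. Hence $\underline R$ converges and $\int w^2\underline R\,dt<\infty$. If the limit is zero, then $\tau=0$ and $r\to0$. On the event that it is positive, $\int w^2dt<\infty$. By \eqref{xi}, $\xi_t/\sqrt t$ is then bounded in probability on this event, and Step 4 identifies the limit as $\sqrt\tau$. With \eqref{equiv}, this proves (iii).

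The function $r(t,0,c_0t)$ is bounded. The martingale property of $h$ and \eqref{cont} show that $h(t,0,c_0t)$ changes by a bounded amount over each unit of time. Thus
\begin{equation}\label{hlin}
|h(t,0,c_0t)|\le C(1+t).
\end{equation}
By (i), $h(t,0,(c_0-d)t)=O(t)$ if $d=0$ or $0<d<\delta$. By (ii), it is less than $-t^2$ for large $t$ if $d>\delta$. Since $h$ increases in $y$, this proves \eqref{invariants}.\qed

\medskip
The following bounds, which are uniform in the factor, will be needed for the limit law.

\begin{lemma}\label{growth}
Under the assumptions of Theorem \ref{structure},
\[
|h|\le C(1+t+|v|)\ \text{ on }\{\xi=0\},\qquad r\le C(1+t+|v|)+b|h|\ \text{ everywhere}.
\]
If $\tau>0$, then
\[
|h|\le C(1+\sqrt t+|v|)\ \text{ on }\{\xi=0\},\qquad r\le C(1+|v|)+b|h|\mathbf 1_{\{|h|>\sqrt t\}}\ \text{ everywhere}.
\]
\end{lemma}

\begin{proof}
Suppose first that $\tau>0$. Under $\Q^*$, the martingale $X^*$ has volatility $mr$, which is bounded along almost every path. So $X^*_t/\sqrt t$ is bounded in probability, as are $\xi_t/\sqrt t$ and $V_t$. By Theorem \ref{structure}(i), \eqref{hlin} improves to $|h(t,0,c_0t)|\le C(1+\sqrt t)$.

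Now let $\tau\ge0$. Take a point with $|\xi|\le A\sqrt t$, and put $s=\lambda^{-1}\ln(1+|v|)$. Let $h^\circ$ be the value of $h$ at time $t+s$, at factor value zero and at the same $\xi$. By Theorem \ref{structure}(i) and \eqref{cont}, along any path from our point,
\[
r+|h-h^\circ|\le C_A\exp\big(C|V_{t+s}|+(b+1)|\xi_{t+s}-\xi|\big)\quad\text{at time }t+s.
\]
Under both $\A_0$ and $\D$, the square of the right side has mean at most $C_Ae^{C's}$, by \eqref{mom}. Here $C'$ depends only on $b$ and $\|\theta\|_\infty$, so we may assume $\lambda_0(b)\ge C'$. The submartingale $\overline R$ and the martingale $h$ now give
\[
r+|h-h^\circ|\le C_A(1+|v|)
\]
at the initial point. Both bounds on $h$ follow. So does the first bound on $r$, because $r$ is $b$-Lipschitz in wealth.

For the last bound, it suffices to consider points with $|h|\le\sqrt t$. If $\sqrt t\le1+|v|$, use the Lipschitz property, starting from $\xi=0$. Otherwise, $r\ge\tau$ gives $\tau|\xi|\le C\sqrt t$, and the last display applies.
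\end{proof}

\subsection{Proof of Proposition \ref{duality}}

\textbf{Part (i).} For bounded $q$ and admissible $\pi$, the process $DX$ is a martingale, since all the processes involved have moments of every order. Fenchel's inequality gives $F_T(P)\le\E^q[P+G(T,V_T,Y_T)]-G(0,V_0,Y_0)$. Now apply It\^o's formula and \eqref{dual}.

\medskip
\noindent\textbf{Part (ii).} Restrict the supremum to bounded wealth processes, which are admissible. For each $x$, $u(T,V_T,x)$ is integrable. By \cite[Theorem 2]{Rock}, the functional $X\mapsto\E\,u(T,V_T,X+P)$ is then Mackey continuous on $L^\infty$, with conjugate $D\mapsto\E[\tilde u(T,V_T,D)+DP]$ on $L^1$.

By Fenchel's duality theorem, the restricted supremum equals $\E[\tilde u(T,V_T,D_T)+D_TP]$ for some $D_T\ge0$ that has mean $\eta$ and annihilates bounded gains. Thus $d\Q=D_T\,d\PP/\eta$ defines a local martingale measure. Put $D_t=\E[D_T|\mathcal F_t]$ and
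\[
\eta\alpha=\E\,\tilde u(T,V_T,D_T)-\tilde u(0,V_0,\eta).
\]
Part (i), with the feedback $q^*$, shows that $\alpha\le2\|P\|_\infty$.

By Fatou's lemma, it is enough to prove \eqref{breg} when $V$, $Y$ and $Y^*$ are bounded up to time $\sigma$. Taylor's formula reads
\[
\tilde u(\sigma,V_\sigma,D_\sigma)=\tilde u(\sigma,V_\sigma,D^*_\sigma)-X^*_\sigma(D_\sigma-D^*_\sigma)+D_\sigma B_\sigma.
\]
The right side has expectation $\tilde u(0,V_0,\eta)+\eta\E^\Q B_\sigma$. It remains to show that
\begin{equation}\label{subm}
\E\,\tilde u(T,V_T,D_T)\ge\E\,\tilde u(\sigma,V_\sigma,D_\sigma).
\end{equation}
Let $\hat D=e^{-\hat Y}$ continue from $D_\sigma$ with the feedback $q^*$. On $[\sigma,T]$, $\hat X=h(\cdot,V,\hat Y)$ is a wealth process, and both $\hat X\hat D$ and $\tilde u(\cdot,V,\hat D)$ are martingales. By convexity,
\[
\tilde u(T,V_T,D_T)\ge\tilde u(T,V_T,\hat D_T)-\hat X_T(D_T-\hat D_T).
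\]
Hence \eqref{subm} follows if $\hat X$ is a $\Q$-supermartingale (compare \cite{Sch}). We show that $\hat X$ has a $\Q$-integrable lower bound.

Let $\chi(y)=1+h(T,0,y)^-$. Since $|\Gamma|\le b$, we have $r(T,0,y)\le C(h(T,0,y+1)-h(T,0,y))\le C\chi(y)$ for $y\le0$. Consequently, $\chi(y-s)\le Ce^{Cs}\chi(y)$ for all $y$ and all $s\ge0$. The martingale property of $h$ and the bound $|h_v|\le\|p\|_\infty h_y$ then give $-h(t,0,y)\le C\chi(y)$ for $t\le T$. It follows that
\[
-\hat X_t\le C(1+J),\qquad J:=h(T,V_T,-2\Xi)^-,\qquad\Xi:=\sup_{\sigma\le t\le T}\big(|\hat Y_t|+\|p\|_\infty|V_t|\big).
\]
Finally, $JD_T\le\tilde u(T,V_T,D_T)-u(T,V_T,-J)$. The identity $u(T,v,h)=e^{-y}(G+h)$ shows that $|u(T,V_T,-J)|\le Ce^{C(\Xi+|V_T|)}$, which is integrable. Thus $\E^\Q J<\infty$.\qed

\subsection{Proof of Theorem \ref{main}}

\underline{Step 1: proof of \eqref{lagrange}.} The functional $I$ is convex. So $d\mapsto\mathcal R_{\tau,d}(g)$ is convex and nonincreasing on $[0,\infty)$. It is continuous at zero, by the Poincar\'e inequality for $\mu_0$. For $\kappa>\tau$,
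\[
\inf_{d\ge0}\{\mathcal R_{\tau,d}(g)+(\kappa-\tau)d\}=\mathcal E_\kappa(g).
\]
The Fenchel--Moreau theorem gives \eqref{lagrange}.

\medskip
\noindent\underline{Step 2: lower bound in \eqref{stream}.} Let $P=\int_0^Tg(V_t)dt$, and take $\Q$ and $\alpha\le2\|g\|_\infty T$ from Proposition \ref{duality}(ii). Let $q$ be the control of $\Q$. We write $\xi$ and $\xi^*$ for the coordinates of $(V,Y)$ and $(V,Y^*)$. Fix $d>0$ and put
\[
H_t=\frac12\int_0^t\big(q_s-q_0(V_s)\big)^2ds,\qquad\sigma=T\wedge\inf\{t:H_t=dT\}.
\]
Since $\int_0^\sigma q^2dt\le CT$, dissipativity gives $\E^\Q\int_0^\sigma V_t^2dt\le CT$ and $\Q(|V_\sigma|>T^{2/3})\to0$. By \eqref{xi},
\begin{equation}\label{spend}
\E^\Q|\xi_\sigma+H_\sigma|\le C\sqrt T.
\end{equation}

The key observation is that $X^*$ is a local martingale under $\Q$ as well, with volatility $mr$. The drift of $(N^2+|X^*|^2)^{1/2}$ is $\frac12N^2m^2r^2(N^2+|X^*|^2)^{-3/2}$. For $N=T$, Lemma \ref{growth} bounds it by $C(T+V^2/T)$. If $\tau>0$, the lemma also bounds it by $C(1+V^2)/N+CN^2/\sqrt t$, and we take $N=T^{1/6}$. Hence
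\begin{equation}\label{wealth}
\E^\Q|X^*_\sigma|\le CT^2,\qquad\text{and}\qquad\E^\Q|X^*_\sigma|\le CT^{5/6}\ \text{ if }\tau>0.
\end{equation}

We first derive the constraint. Suppose that $\delta<d'<d$. By Theorem \ref{structure}(ii) and Lemma \ref{growth}, $h\le CT-e^{\varepsilon T}$ at points with $t\le T$, $|v|\le T^{2/3}$ and $\xi\le-d'T$. So \eqref{wealth} gives $\Q(\xi^*_\sigma\le-d'T)\to0$. On $\{\sigma<T\}$, outside an event of vanishing probability, \eqref{spend} gives $\xi_\sigma\le-d'T-2$. Theorem \ref{structure}(ii) then gives $B_\sigma\ge e^{\varepsilon T}/2$. Since $\E^\Q B_\sigma\le CT$,
\begin{equation}\label{cap}
\Q(\sigma<T)\to0\qquad\text{if }d>\delta.
\end{equation}

We next derive the charge. As $r\ge\tau$,
\begin{equation}\label{Blower}
B\ge\tau(\Delta-1+e^{-\Delta})\ge\tau(\Delta-1)^+,\qquad\Delta:=Y^*-Y=\xi^*-\xi.
\end{equation}
If $\tau>0$, Lemma \ref{growth} gives $\tau|\xi^*_\sigma|\le|X^*_\sigma|+C(1+\sqrt T+|V_\sigma|)$, so that $\xi^*_\sigma/T\to0$ in probability. With \eqref{spend} and $H_\sigma\le dT$, we obtain, for every $\tau\ge0$,
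\begin{equation}\label{charge}
\alpha\ge\tau\,\E^\Q H_\sigma-o(T).
\end{equation}

Let $V'$ follow $V$ until $\sigma$ and have drift $l_0$ afterwards. The entropy of its law, relative to the diffusion with drift $l_0$, is at most $\br^2\E^\Q H_\sigma$. For $\kappa>0$, the entropy inequality gives
\[
\E^\Q\Big[\int_0^Tg(V'_t)dt+\kappa H_\sigma\Big]\ge-\frac\kappa{\br^2}\ln\E^{q_0}\exp\Big(-\frac{\br^2}\kappa\int_0^Tg(V_t)dt\Big)\ge T\mathcal E_\kappa(g)-C.
\]
The last inequality is the Rayleigh bound for the self-adjoint Feynman--Kac semigroup on $L^2(\mu_0)$. It applies because the law of $V_1$ has a density in $L^2(\mu_0)$. Combining it with \eqref{charge}, for positive $\kappa\ge\tau$ we get
\[
\frac{F_T(P)}T\ge\mathcal E_\kappa(g)-(\kappa-\tau)d-2\|g\|_\infty\Q(\sigma<T)-o(1).
\]
If $\delta<\infty$, use \eqref{cap}, let $d\downarrow\delta$, and apply \eqref{lagrange}. If $\delta=\infty$ and $\tau>0$, take $\kappa=\tau$ and let $d\to\infty$. This suffices because \eqref{charge} gives $\Q(\sigma<T)\le2\|g\|_\infty/(\tau d)+o(1)$. If $\delta=\infty$ and $\tau=0$, then $\mathcal R_{\tau,\delta}(g)=\inf g$, and the bound follows from $\alpha\ge0$.

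\medskip
\noindent\underline{Step 3: upper bound in \eqref{stream}.} If $\delta=0$, concavity gives $F_T(P)\le-F_T(-P)$, and Step 2 applied to $-g$ completes the proof.

Let $\delta>0$. By mixing with $\mu_0$ and approximating in $H^1(\mu_0)$, it suffices to consider $\mu=f^2\mu_0$ with $0<I(\mu)<\delta$, where $\ln f$ is smooth with bounded derivative. Choose $d\in(I(\mu),\delta)$. Under the feedback $q=q_0-f'/(\br f)$, the ergodic theorem and \eqref{xi} give $\xi_t/t\to-I(\mu)$ almost surely. Use this feedback until the first time $t\ge t_0$ at which $\xi_t/t\notin(-d,0)$, and use $q^*$ afterwards. The probability of ever switching tends to zero as $t_0\to\infty$.

In Proposition \ref{duality}(i), the cost before $t_0$ is a constant, and the cost after switching is zero. In between, $r\le Ce^{C|V|}$. Also, $r(q-q^*)^2-\tau(q-q_0)^2\to0$ uniformly for bounded $V$, by Theorem \ref{structure}(i) and \eqref{floor}. By \eqref{mom} and \eqref{sharpe}, letting $T\to\infty$ and then $t_0\to\infty$ gives
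\[
\limsup_{T\to\infty}\frac{F_T(P)}T\le\int g\,d\mu+\tau I(\mu).
\]

\medskip
\noindent\underline{Step 4: proof of \eqref{claim}.} For $\kappa,L>0$, let
\[
j_\kappa(L,v)=-\frac\kappa{\br^2}\ln\E^{q_0}\big[e^{-\br^2g(V_L)/\kappa}\,\big|\,V_0=v\big].
\]
By It\^o's formula, this is the minimum of $\E^q[g(V_L)+\frac\kappa2\int_0^L(q-q_0)^2dt]$. The minimizing feedback $q_0+\br\,\partial_vj_\kappa(L-t,\cdot)/\kappa$ is bounded, because $g$ is Lipschitz. As $L\to\infty$, $j_\kappa(L,\cdot)\to\mathcal C_\kappa(g)$, boundedly and locally uniformly.

For the upper bound, fix $\kappa>\tau$, $L>0$ and $\varepsilon\in(0,1)$. Use $q^*$ until time $T-L$. Then use the minimizing feedback, and revert to $q^*$ as soon as $r>\tau+\varepsilon$. Uniformly in $T$, the density with respect to $\Q^*$ is bounded in $L^2$, and $\sup_{t\le T}|Y_t-Y^*_t|$ is bounded in probability.

The probability of reverting tends to zero. For $\tau=0$, this follows from Theorem \ref{structure}(iii) and $|\Gamma|\le b$. For $\tau>0$, it follows from Theorem \ref{structure}(i), since $\xi^*_t/\sqrt t$ is bounded in probability. Before reverting, \eqref{floor} gives $r(q-q^*)^2\le\kappa(q-q_0)^2+C\sqrt\varepsilon$. Proposition \ref{duality}(i) therefore yields
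\[
F_T(g(V_T))\le\E^{\Q^*}j_\kappa(L,V_{T-L})+C_L\sqrt\varepsilon+o(1).
\]
Let $T\to\infty$, $\varepsilon\to0$, $L\to\infty$ and $\kappa\downarrow\tau$, in this order.

The lower bound is immediate if $\tau=0$. Let $\tau>0$, take $\Q$ and $\alpha$ from Proposition \ref{duality}(ii), and put $q^*_t=q^*(t,V_t,Y^*_t)$. Applying \eqref{Blower} along a localizing sequence gives
\[
2\|g\|_\infty\ge\alpha\ge\frac\tau2\,\E^\Q\int_0^T(q_t-q^*_t)^2dt.
\]
Thus the entropy of $\Q$ relative to $\Q^*$ is bounded in $T$. By Theorem \ref{structure}(iii) and \eqref{floor}, $q^*_t-q_0(V_t)\to0$ on $[T-L,T]$ in $\Q^*$-probability, and hence in $\Q$-probability. It follows that
\[
F_T(g(V_T))\ge\E^\Q\Big[g(V_T)+\frac\tau2\int_{T-L}^T(q-q_0)^2dt\Big]-o(1)\ge\E^\Q j_\tau(L,V_{T-L})-o(1).
\]
The entropy bound also makes $V_{T-L}$ tight under $\Q$, uniformly in $T$ and $L$. Letting $T\to\infty$ and then $L\to\infty$ completes the proof.\qed

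\subsection{Proof of Theorem \ref{exist}}

Let $b_0=\max(1,4\bar\delta/\underline\theta^2)$. The number $b\ge b_0+2$ is chosen in Step 3. By Lemma \ref{ergodic}, $\delta=c_0-c(-\beta)$ for some $\beta\in(0,b_0]$. Let $\Sigma=\{-\beta,\frac12\}$ if $\tau=0$, and $\Sigma=\{-\beta,0,\frac12\}$ otherwise. We construct $u\in\mathcal U_b$ such that
\begin{equation}\label{two}
\Big|\ln r-\max_{\gamma\in\Sigma}\gamma\xi_\gamma\Big|\le4.
\end{equation}
This suffices. Indeed, $c$ is strictly increasing, so \eqref{two} gives the prescribed $\delta$. It also gives $\inf r>0$ exactly when $0\in\Sigma$. Rescaling wealth then adjusts $\tau$.

\medskip
\noindent\underline{Step 1: finite horizons.} Fix $T$, and prescribe at time $T$
\[
G=-(\xi+1)\mathbf 1_{\{0\in\Sigma\}}+\sum_{\gamma\in\Sigma\setminus\{0\}}\frac{e^{\gamma\xi_\gamma}}{\gamma(\gamma-1)}.
\]
The terminal value $\bar h=G_y-G$ satisfies $\bar h_y=\sum_{\gamma\in\Sigma}e^{\gamma\xi_\gamma}$. We solve $\D h=0$ backward in time in the form $h=\bar h(v,y+\varphi(t,v,y))$, with $\varphi(T,\cdot)=0$. The equation becomes
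\[
\varphi_t+\LL^{q^*}\varphi+k(v,y+\varphi,\varphi_v,\varphi_y)=0,\qquad q^*=-\br\,\frac{\bar h_v/\bar h_y+\varphi_v}{1+\varphi_y},
\]
for a function $k$. Changing $v$ along the flow of $l$ removes the term $l\varphi_v$. Where $\varphi_v$, $\varphi_y$, $1/(1+\varphi_y)$ and $1/m$ are bounded, the resulting equation is uniformly parabolic, and its coefficients are in $C_b^\infty$ by Lemma \ref{ergodic}.

For such quasilinear equations, a $C_b^\infty$ solution exists locally in time, and bounds on the solution and its gradient imply bounds on all derivatives \cite[Chapters IV--VI]{LSU}. The maximum principle gives $|\varphi|\le C(T-t)$. The solution therefore continues as long as \eqref{two} holds and $p$ remains $O(\lambda^{-1/2})$.

Suppose that the solution exists on $[t_1,T]$, with $|\Gamma|\le b$. We show that \eqref{two} and $|\Gamma|\le b-1$ hold there. By continuity, the solution then exists on $[0,T]$ with these bounds.

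\medskip
\noindent\underline{Step 2: the bound on $r$.} Since $p=O(\lambda^{-1/2})$ at time $T$, Lemma \ref{bern} and its proof apply on $[t_1,T]$, and $p=O(\lambda^{-1/2})$ there. Put $\psi_\gamma=\Psi-\gamma\xi_\gamma$. At time $T$, we have $\psi_\gamma\ge0$ for $\gamma\in\Sigma$, and $\sum_\Sigma e^{-\psi_\gamma/2}\ge1$. At earlier times, part (i) of the lemma gives $\psi_\gamma\ge-1$. Part (ii), whose operators do not depend on $\gamma$, gives $\sum_\Sigma e^{-\psi_\gamma/2}\ge e^{-1/2}$. These two inequalities imply \eqref{two}.

\medskip
\noindent\underline{Step 3: the bound on $\Gamma$.} Run the diffusion of $\D+Z_1\nabla_1-2Z_2\nabla_2$ on $[t,t']$, where $t'=(t+1)\wedge T$. By Lemma \ref{bern}(ii), $\E\int_t^{t'}Z_2^2ds\le1/(1+b)$ if $\lambda_0(b)$ is large. Hence \eqref{idG} gives
\[
|\Gamma_t|\le1+\E|\Gamma_s|,\qquad t\le s\le t'.
\]
If $t'=T$, this gives $|\Gamma_t|\le b_0+1$. Otherwise, Lemma \ref{bern}(ii) with $\gamma=0$, together with \eqref{two} and \eqref{xi}, gives
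\[
\frac18\E\int_t^{t+1}Z_1^2ds\le9+\sum_{\gamma\in\Sigma}|\gamma|\,\E|\xi_\gamma(t+1)-\xi_\gamma(t)|\le C'\Big(1+\E\int_t^{t+1}|Z_1|ds\Big).
\]
Here $C'$ depends only on $b_0$ and $\|\theta\|_\infty$. By \eqref{id1}, $|\Gamma|\le2(|Z_1|+|Z_2|/\br)/\underline\theta$. Averaging over $s$, we obtain in both cases $|\Gamma_t|\le b_1$, where $b_1\ge b_0+1$ depends only on $b_0$, $\rho$, $\underline\theta$ and $\|\theta\|_\infty$. We take $b=b_1+1$.

\medskip
\noindent\underline{Step 4: passage to the limit.} Choose a smooth $G$ of exponential growth that satisfies $G_y-G=h$ and has the prescribed terminal value. Then $(\partial_y-1)\D G=\D h=0$, so $\D G=e^yk_0(t,v)$ for some function $k_0$. Add $e^yk_1(t,v)$ to $G$, where $(\partial_t+\frac12\partial_{vv}+l\partial_v)k_1=-k_0$ and $k_1(T,\cdot)=0$. Now \eqref{dual} holds.

By \eqref{two} and \eqref{xi}, $\E^{\Q^*}[r_{t+s}|\mathcal F_t]\le Ce^{C''s}r_t$, where $C''$ depends only on $b_0$ and $\|\theta\|_\infty$. We may assume $\lambda_0(b)>C''$. Since $|G_v|\le Cr$ at time $T$, the Feynman--Kac formula for $G_v$ in \eqref{id1} gives $|G_v|\le Cr$ on $[0,T]$, uniformly in $T$.

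Subtract from $G$ a linear combination of $1$ and $e^y$, so that $G=h=0$ at the origin. The spatial derivatives of $G$ and $h$ are controlled by \eqref{two}, and the martingale properties of $h$ and $G$ bound their values at $(t,0,0)$. Thus $|G|+|h|\le Ce^{C(|v|+|y|)}$, locally uniformly in $t$ and uniformly in $T$. By interior estimates, a subsequence converges smoothly as $T\to\infty$.

The limit solves \eqref{dual} for all $t\ge0$. It satisfies \eqref{two}, has $p$ bounded, and has $|\Gamma|\le b$. As $\Sigma$ has elements of both signs, $h(t,v,\cdot)$ maps onto $\R$. Hence $u=\inf_y e^{-y}(G+x)$ is a smooth solution of \eqref{HJB}. Finally, the zero of $h(t,v,\cdot)$ is Lipschitz in $v$, which gives the growth condition on $u(t,v,0)$. Therefore $u\in\mathcal U_b$.\qed

\end{document}
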